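\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Social Learning on Self-Formed Networks\\ with a Random Arrival Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A well-designed observability graph prevents information cascades. We ask whether selfish agents build such a graph on their own. Each of $n$ agents unilaterally buys undirected links at a price $c>0$. The agents then act in a uniformly random order, each seeing a symmetric binary signal and, chronologically, the earlier actions of her neighbors. We prove that along any sequence of Nash equilibria the expected fraction of wrong actions vanishes if and only if $c\to0$ and $n^2c\to\infty$. For small $c$ and $n\ge 1/c$, the loss from mistakes and link payments in every equilibrium is within a factor polylogarithmic in $1/c$ of the best that a designer can achieve. The factor is constant if agents are also told the order and their predecessors' links, and $n$ is large enough given $c$. For generic small $c$ and large $n$, the celebrities graph of Bahar, Arieli, Smorodinsky and Tennenholtz is one of the equilibrium networks.
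\end{abstract}

\section{Introduction}

People decide whom to keep in touch with long before they know what they will need advice about. A contact made today may turn out to be useful when choosing a school, a phone or a pension plan, provided that she happens to face that choice first. Contacts also take time and attention, so nobody keeps all of them. The network over which a society learns is the sum of these private decisions.

The shape of this network matters. When everybody sees everybody and signals are bounded, a few unlucky early movers can mislead the whole population. \citet{BAST} showed that a designer can prevent such cascades without knowing the order in which agents will decide. Their \emph{celebrities graph} connects a few agents to all the others and has no further edges. The agents who move before the first celebrity see nobody. They are `guinea pigs' whose actions reveal their signals, and everyone else benefits from them.

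Nobody wants to be a guinea pig, however, and one can make it less likely by acquiring more links. An agent who does so ignores the information that she withholds from the rest of society. It is therefore natural to expect that a network formed by the agents themselves will fail to learn. In this paper we show that, when the order is random, a very small price per link is enough to make \emph{every} equilibrium network learn.

\subsection{Our contributions}

We add a link formation stage to the binary model of \citet{BAST} with a uniform arrival order. Any agent may buy a link to any other at a price $c$, and a link lets each side observe the other. We depart from their model in one further respect: an agent sees the actions of her neighbors in the order in which they were taken, as in the classical herding model. She may or may not know more about the order. An agent's \emph{loss} is her probability of a mistake plus her expected payment for links. The signal precision is fixed throughout.

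\begin{itemize}
\item Our main result determines exactly when a self-formed network learns. Along any sequence of equilibria, pure or mixed, the expected fraction of mistakes vanishes if and only if $n^{-2}\ll c\ll 1$ (Theorem \ref{thm:threshold}). The choice of equilibrium plays no role.
\item A designer has little to add. In every equilibrium, every agent's loss is at most $x=\sqrt c+1/(n\sqrt c)$ up to a factor polylogarithmic in $1/x$. For small $c$ no network has an average loss below order $\sqrt c$, so this is nearly optimal when $n\ge1/c$ (Theorem \ref{thm:rate}).
\item If agents are told the order and their predecessors' links before acting, and $n$ is large enough given $c$, then every equilibrium has loss $O(\sqrt c)$. Thus the price of anarchy stays bounded as $c\to0$ (Theorem \ref{thm:poa}).
\item For generic small $c$ and large $n$, a celebrities graph with order $1/\sqrt c$ celebrities is an equilibrium network, although agents are identical ex ante (Theorem \ref{thm:celeb}).
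\end{itemize}

Free riding drives these results. By linking to about $1/\sqrt c$ random agents and imitating the most recent one, an agent does almost as well as the average member of society. Hence the average agent buys only $O(1/\sqrt c)$ links. Such a network leaves an expected fraction of order at least $\sqrt c$ of the agents as guinea pigs, and when $n\sqrt c$ is large there are many of them. Finally, anyone can afford to sample a large number of guinea pigs, so in equilibrium nobody can be doing badly.

\subsection*{A positive interpretation}

\citet{BAST} suggest that opinion leaders with no special merit may be valuable because they help society learn. This leaves open why individuals would sustain such a structure. Theorem \ref{thm:celeb} gives a reason: a celebrity is well informed because many people link to her, and people link to her because she is well informed. We do not claim that every equilibrium has celebrities. By Theorem \ref{thm:threshold}, learning does not depend on whether it does.

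\subsection*{A constructive interpretation}

A platform that wants its users to learn need not choose their neighbors. In our model it suffices to attach a small cost to each link, and the range of costs that work is very wide. The lower end of this range matters: making links too cheap brings cascades back in all equilibria.

\subsection{Multi-issue and single-issue learning}

With a fixed graph, the number of independent issues does not affect learning. With an endogenous graph it does, because a link is paid for once and used on every issue. If a link costs $\pi$ and there are $K$ issues, the effective price is $c=\pi/K$. For fixed $\pi$, Theorem \ref{thm:threshold} says that society learns if and only if $1\ll K\ll n^2$.

\subsection{Related literature}

Cascades were identified by \citet{Banerjee} and \citet{BHW}, and \citet{SS} traced them to bounded signals. \citet{Sgroi} and \citet{ADLO} show how restricted observation can restore learning. For a fixed graph and a random order, \citet{BAST} gave the first networks that learn. \citet{ASS} gave symmetric ones, based on expanders, and \citet{GXG} show how a planner can modify a given graph so that it learns. \citet{LCLG} and \citet{Sugano} obtain learning with a chosen order. In all these papers the agents take the network as given.

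Costly observation in the herding model is studied by \citet{KM}, \citet{CH} and \citet{Song}, and it is known from this literature that a cost can improve welfare. The closest paper is \citet{Song}. There the order is common knowledge, and an agent decides whom to observe after seeing her signal. Fresh information keeps arriving when some signals are so strong that their holders do not pay to observe. Our agents buy links before they know their signals or positions, and the guinea pigs are those who happen to arrive early. Uncertainty about the order is essential for this (Section \ref{sec:det}).

Our linking protocol is the two-way flow model of \citet{BG}. Hubs arise in equilibrium in \citet{GG}, where information is a local public good. \citet{ABO} study learning on endogenous networks where agents communicate their information. In our setting only actions are seen, so new links can destroy information.

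Several ingredients of our proofs are borrowed. Comparing an agent with an imitator is the improvement principle of \citet{BF} and \citet{ADLO}, and the value of sampling two predecessors who may disagree goes back to \citet{BF}. We use these comparisons to bound spending on links, in the spirit of \citet{GS}. The proof of Theorem \ref{thm:poa} uses an idea of \citet{ASS}: counting paths that are monotone in time shows that different neighbors draw on disjoint sources.

\section{Model}

There is a set $N$ of $n\ge3$ agents. First, each agent $i$ chooses a set $L_i\subseteq N\setminus\{i\}$ of agents to whom she buys links. These choices are simultaneous. Agents $i$ and $j$ are \emph{neighbors} if $j\in L_i$ or $i\in L_j$. If $j\in L_i$ we call $i$ a \emph{follower} of $j$.

Next, an issue arises. A state $\theta\in\{0,1\}$ is drawn with equal probabilities. Each agent receives a signal $s_i\in\{0,1\}$, which equals $\theta$ with probability $p=\frac12+\delta$, independently across agents given $\theta$. Here $0<\delta<\frac12$ is fixed, and we write $q=1-p$. An order $\sigma$ is drawn uniformly, independently of everything else, and the agents choose actions $a_i\in\{0,1\}$ in this order.

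Before acting, agent $i$ sees $s_i$ and her \emph{feed}: the chronological list of the neighbors who have already acted, with their actions. An agent whose feed is empty is a \emph{guinea pig}. Agent $i$ also sees side information $y_i$, which is a function of $\sigma$ and of the link sets of the agents who precede her.

\begin{definition}
An \emph{information regime} is a choice of the functions $y_i$. In the \emph{transparent} regime, $y_i$ reveals $\sigma$ and the link sets of all of $i$'s predecessors.
\end{definition}

The transparent regime corresponds to the informational assumptions of \citet{GXG}. At the other extreme $y_i$ is constant, and an agent does not even know her own position.

A pure strategy of $i$ is a set $L_i$ together with a \emph{rule} that maps her signal, feed and side information to an action. Her error and her loss are
\[
\epsilon_i=\Prob(a_i\neq\theta),\qquad \ell_i=\epsilon_i+c\,\E|L_i|,
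\]
where $c>0$. An \emph{equilibrium} is a Nash equilibrium in mixed strategies of the game in which each agent minimizes her loss. The game is finite, so an equilibrium exists. We make no assumption on tie-breaking. We denote the average error and the average number of purchased links by
\[
\epsilon=\frac1n\sum_i\epsilon_i,\qquad m=\frac1n\sum_i\E|L_i| .
\]
The average loss is $\epsilon+cm$, and the expected number of edges is at most $nm$.

Suppose instead that there are $K$ independent issues, each with its own order, that a link costs $\pi$, and that an agent applies her rule to each issue separately. Her expected number of mistakes plus her payment is then $K\ell_i$ with $c=\pi/K$. We may therefore work with a single issue.

\section{Results}

Our first theorem characterizes the prices at which society learns.

\begin{theorem}\label{thm:threshold}
For each $n$ fix a price $c_n>0$, an information regime and an equilibrium. As $n\to\infty$, the following are equivalent:
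\begin{enumerate}
\item[(i)] the average error $\epsilon$ tends to $0$;
\item[(ii)] the largest loss $\max_i\ell_i$ tends to $0$;
\item[(iii)] $c_n\to0$ and $n^2c_n\to\infty$.
\end{enumerate}
\end{theorem}

We next compare equilibria with what a designer could achieve by dictating both the links and the rules.

\begin{theorem}\label{thm:rate}
In any information regime, every strategy profile has average loss at least $\sqrt{2qc}-c/2$. Moreover, there is $C=C(\delta)$ such that whenever
\[
x:=\sqrt c+\frac1{n\sqrt c}\le\frac12,
\]
every agent in every equilibrium has loss at most $Cx\ln^5(1/x)$.
\end{theorem}

For $n\ge1/c$ we have $x\le2\sqrt c$, so as $c\to0$ the two bounds agree up to the logarithmic factor. In large transparent societies this factor can be removed.

\begin{theorem}\label{thm:poa}
Consider the transparent regime, and let $\gamma=1-e^{-2\delta^2}$. For every $c\le1$ there is $\hat n=\hat n(c,\delta)$ such that for $n\ge\hat n$, every agent in every equilibrium has loss at most $(7+1/\gamma)\sqrt c$.
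\end{theorem}

Our last theorem exhibits an equilibrium network explicitly.

\begin{theorem}\label{thm:celeb}
Let $M\ge1$ be an integer with $\frac{q}{(M+1)(M+2)}<c<\frac q{M(M+1)}$. There is $\hat n=\hat n(c,\delta)$ such that the following holds for $n\ge\hat n$ in any information regime. For every set $\mathcal C$ of $M$ agents there is an equilibrium in which the members of $\mathcal C$ buy no links and every other agent buys links exactly to $\mathcal C$. Any change in an agent's links strictly increases her loss. As $n\to\infty$, the average loss tends to $\frac q{M+1}+cM\le2\sqrt{qc}$.
\end{theorem}

{\bf Intuition for the proofs.} We never compute equilibrium behavior. A deviation by one agent does not affect those who act before her, so each simple deviation yields an inequality that all equilibria satisfy.

The first deviation is to link to a random sample, follow its last two members if they agree, and follow one's own signal otherwise (Lemma \ref{lem:free}). It bounds from above both the number of links and the number of agents who use their signals. The latter bound shows that learning fails when $n^2c$ is bounded. The second deviation is to follow the majority of the \emph{first} few members of a larger sample (Lemma \ref{lem:early}). Since links are few, these members are likely to be guinea pigs. Together the two deviations prove Theorem \ref{thm:threshold}.

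The second deviation is wasteful when some agents have very many followers, because the early arrival of one of them eliminates many guinea pigs. But links work in both directions, so such agents are well informed and can be copied. For Theorems \ref{thm:rate} and \ref{thm:poa}, the deviator copies a popular agent if one has acted and relies on a random sample otherwise.

\section{Detailed proofs}

When convenient we generate $\sigma$ by sorting independent arrival times $T_j$, uniform on $[0,1]$. Agents do not observe these times. We use three standard bounds on a sum $X$; see \citet{Hoeffding}.
\begin{itemize}
\item[(H)] If $X$ has $r$ terms in $[0,1]$, independent or drawn without replacement, then $\Prob(X-\E X\ge ar)$ and $\Prob(X-\E X\le-ar)$ are at most $e^{-2a^2r}$ for $a>0$.
\item[(C1)] If the terms are independent and lie in $[0,b]$, and $a\ge6\,\E X$, then $\Prob(X\ge a)\le2^{-a/b}$.
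\item[(C2)] If the terms are independent indicators and $\E X\ge2g$, then $\Prob(X<g)\le e^{-g/4}$.
\end{itemize}

\subsection{Auxiliary results}

\begin{observation}\label{obs}
\begin{enumerate}
\item[(a)] Fix the state, the signals, the order and the pure strategies of all agents but $i$. The actions of $i$'s predecessors do not depend on $i$'s strategy.
\item[(b)] Conditional on being a guinea pig, an agent errs with probability at least $q$. In equilibrium a guinea pig follows her signal almost surely.
\item[(c)] In equilibrium $\ell_i\le q$, and $|L_i|\le\ell_i/c$ almost surely.
\end{enumerate}
\end{observation}

\begin{proof}
An agent's feed and side information are determined by the order, her own links, and the links and actions of her predecessors. Part (a) follows by induction along the order. For (b), the order and the links are independent of the state and the signals, so a guinea pig's posterior is determined by her signal. For (c), following one's signal without buying links gives loss $q$. Every pure strategy that $i$ uses in equilibrium has loss $\ell_i$, which includes the payment $c|L_i|$.
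\end{proof}

We use (a) without further mention: when we evaluate a deviation of $i$, her predecessors take their equilibrium actions.

Given the realized pure strategies, the order and the earlier actions, call an agent \emph{responsive} if her action would differ between the two values of her signal. Let $R$ be the number of responsive agents and let $\rho=\E R/n$. The next inequality is the basis of the paper.

\begin{lemma}\label{lem:free}
In every equilibrium, for every integer $0\le k\le n-1$,
\[
cm+\delta q\rho\le ck+\frac1{k+1}.
\]
\end{lemma}

\begin{proof}
By Observation \ref{obs}(c) the left side is at most $q(1+\delta)\le\frac12$. This settles $k\le1$, so let $k\ge2$.

Consider the following deviation of agent $i$. She links to a uniformly random set $S$ of $k$ other agents. If at least two members of $S$ have acted and the last two of them agree, she copies them. Otherwise she follows her signal.

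We average over a uniformly random $i$. Then $U=S\cup\{i\}$ is a uniformly random set of $k+1$ agents, independent of the equilibrium play. List its members in order of arrival as $v_0,\dots,v_k$. We have $i=v_r$, where $r$ is uniform on $\{0,\dots,k\}$ and independent of $U$ and of the equilibrium play. For the equilibrium actions put
\[
w_r=\Prob(a_{v_r}\ne\theta),\qquad b_r=\Prob(a_{v_r}\neq a_{v_{r-1}}).
\]
Since $U$ is uniform,
\[
\sum_{r=0}^kw_r=(k+1)\epsilon,\qquad\sum_{r=0}^k\Prob(v_r\text{ is responsive})=(k+1)\rho .
\]
Given the state and the past, a responsive agent takes each action with probability at least $q$. Hence $b_r\ge q\,\Prob(v_r\text{ is responsive})$, and
\begin{equation}\label{eq:switch}
\sum_{r=1}^{k-1}b_r\ge q\big((k+1)\rho-2\big).
\end{equation}

In positions $0$ and $1$ the deviator errs with probability $q$. In position $r\ge2$, the two agents she consults are both wrong with probability $(w_{r-1}+w_{r-2}-b_{r-1})/2$, and they disagree with probability $b_{r-1}$. So she errs with probability
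\[
\frac{w_{r-1}+w_{r-2}-b_{r-1}}2+qb_{r-1}=\frac{w_{r-1}+w_{r-2}}2-\delta b_{r-1}.
\]
Averaging over $r$ and using \eqref{eq:switch}, her error is at most
\[
\epsilon-\delta q\rho+\frac{2q(1+\delta)}{k+1}\le\epsilon-\delta q\rho+\frac1{k+1}.
\]
She pays $ck$. No agent gains by deviating, so the average equilibrium loss $\epsilon+cm$ is at most $\epsilon-\delta q\rho+\frac1{k+1}+ck$.
\end{proof}

\begin{corollary}\label{cor:sparse}
In every equilibrium $m\le2/\sqrt c$ and $\E R\le(2n\sqrt c+1)/(\delta q)$.
\end{corollary}

\begin{proof}
If $k=\lfloor1/\sqrt c\rfloor$ is at most $n-1$, Lemma \ref{lem:free} gives $cm+\delta q\rho\le2\sqrt c$. Otherwise $n\le1/\sqrt c$. Then $m\le1/\sqrt c$ trivially, and $k=n-1$ gives $\delta q\rho\le\sqrt c+1/n$.
\end{proof}

\begin{lemma}\label{lem:lower}
Every strategy profile satisfies
\[
\epsilon\ge\frac q{2m+1}\qquad\text{and}\qquad\epsilon_i\ge\frac12\Big(\frac qp\Big)^{\E R}\quad\text{for all }i.
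\]
\end{lemma}

\begin{proof}
An agent with $d$ neighbors is a guinea pig with probability $1/(d+1)$. The expected average degree is at most $2m$. The first bound follows from Jensen's inequality and Observation \ref{obs}(b).

For the second, consider an outsider who sees the pure strategies, the order and all actions. The action of a responsive agent multiplies his odds by $p/q$ or $q/p$, and any other action leaves them unchanged. He thus assigns each state a probability of at least $1/(1+(p/q)^R)\ge\frac12(q/p)^R$. Since he knows $a_i$, we get $\epsilon_i\ge\frac12\E(q/p)^R$. Now apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:early}
Let $c\le1$. In every equilibrium, for every agent $i$ and all integers $1\le g\le k\le n-1$,
\[
\ell_i\le ck+e^{-2\delta^2g}+\frac{7g^2}{k\sqrt c}.
\]
\end{lemma}

\begin{proof}
Let $i$ link to a uniformly random set $S$ of $k$ other agents, and follow the majority of the first $g$ members of $S$ if they have all acted. She is right unless one of three events occurs.

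The first is that she precedes the $g$-th member of $S$. This has probability $g/(k+1)$. The second is that at most half of the first $g$ members have a correct signal. By (H), this has probability at most $e^{-2\delta^2g}$.

The third is that one of these $g$ members has an earlier neighbor in $N\setminus\{i\}$. Fix distinct $u,v\ne i$. Agent $v$ is the $r$-th member of $S$ with probability $1/(n-1)$. Given this, $u$ precedes $v$ with probability $r/(k+1)$ if $u\notin S$, and with probability $(r-1)/(k-1)$ if $u\in S$. Both are at most $r/k$. The graph on $N\setminus\{i\}$ is independent of $S$ and $\sigma$, and has at most $2nm$ ordered pairs of neighbors in expectation. So the third event has probability at most
\[
\frac{2nm}{n-1}\sum_{r=1}^g\frac rk\le\frac{3mg^2}k\le\frac{6g^2}{k\sqrt c},
\]
by Corollary \ref{cor:sparse}. Adding the three probabilities and the payment $ck$ gives the claim.
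\end{proof}

\subsection{The learning threshold}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Clearly (ii) implies (i). By Lemma \ref{lem:lower} and Corollary \ref{cor:sparse}, every equilibrium satisfies
\[
\epsilon\ge\frac{q\sqrt c}{4+\sqrt c}\qquad\text{and}\qquad\epsilon\ge\frac12\Big(\frac qp\Big)^{(2n\sqrt c+1)/(\delta q)} .
\]
Hence (i) implies (iii).

Assume (iii), and let $k_n=\min\{n-1,\lfloor c_n^{-3/4}\rfloor\}$. Then $c_nk_n\to0$ and $k_n\sqrt{c_n}\to\infty$. For each fixed $g$, Lemma \ref{lem:early} gives $\limsup_n\max_i\ell_i\le e^{-2\delta^2g}$. Letting $g\to\infty$ gives (ii).
\end{proof}

\subsection{The equilibrium loss}

From here on $f_z$ denotes the expected number of followers of agent $z$. Agents randomize independently, so the realized number is a sum of independent indicators.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By Lemma \ref{lem:lower}, every profile has average loss at least
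\[
\frac q{2m+1}+\frac{c(2m+1)}2-\frac c2\ge\sqrt{2qc}-\frac c2 .
\]

For the upper bound, fix an equilibrium. Constants in $O(\cdot)$ depend only on $\delta$. Since $\ell_i\le1$, we may assume that $x$ is smaller than a suitable constant depending on $\delta$. Note that $\sqrt c\le x$, $1/\sqrt c\le xn$ and $n\ge4/x^2$. Put
\[
\lambda=\ln(1/x),\qquad g=\lceil100\lambda/\delta^2\rceil,\qquad B=n/g .
\]
If $cn\le44g^4x$, Lemma \ref{lem:early} with $k=n-1$ gives $\ell_i=O(\lambda^4x)$ and we are done. So assume that $cn>44g^4x$. In particular $cn>1/(n\sqrt c)$, which gives $1/(n\sqrt c)<c^{1/4}$ and $x\le2c^{1/4}$. Therefore $\ln(1/c)=O(\lambda)$.

\emph{Step 1: nobody buys more than $B$ links.} Lemma \ref{lem:early} with $k=\lfloor B/2\rfloor\ge B/3$ gives $\ell_j\le cB/2+22g^3x\le cB$ for every $j$. By Observation \ref{obs}(c), $|L_j|\le B$.

\emph{Step 2: popular agents are well informed.} Let $H=\{z:f_z\ge B\}$ and $h=|H|$. Since $\sum_zf_z=nm$, we have $h\le2g/\sqrt c$.

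Let $z\in H$ deviate by buying no links and following the majority of the first $g$ entries of her feed. Put $t=2g/B=2g^2/n$. Agent $z$ arrives by time $t$ with probability $t$. By (C2), fewer than $g$ of her followers arrive by time $t$ with probability at most $e^{-g/4}$. Some two neighbors in $N\setminus\{z\}$ both arrive by time $t$ with probability at most $nmt^2\le8g^4x$. Outside these three events, the first $g$ entries of her feed come from guinea pigs. By (H),
\begin{equation}\label{eq:hub}
\epsilon_z\le\ell_z\le t+e^{-g/4}+8g^4x+e^{-2\delta^2g}=O(\lambda^4x).
\end{equation}

\emph{Step 3: a deviation for the other agents.} Fix $i\notin H$ and put
\[
V=N\setminus(H\cup\{i\}),\qquad\tau=\frac{\delta\sqrt c}{1152},\qquad k=\lceil2g/\tau\rceil .
\]
Both $h$ and $k$ are $O(\lambda/\sqrt c)=O(\lambda xn)$, so $k\le n/2\le|V|$. Agent $i$ links to all of $H$ and to a uniformly random set $S\subseteq V$ of size $k$. This costs $O(\lambda x)$. If some members of $H$ have acted, she copies one of them, chosen uniformly. Otherwise she follows the majority of the set $Y$ of the first $g$ members of $S$, if they have all acted.

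\emph{Step 4: the error from copying.} Assume $h\ge1$, as otherwise she never copies. Condition on everything up to and including the action of some $z\in H$ who precedes $i$ and is the $r$-th member of $H$ to arrive. The remaining agents arrive in uniform order, so the number of members of $H$ who precede $i$ is uniform on $\{r,\dots,h\}$. Thus $z$ is copied with conditional probability
\[
\frac1{h-r+1}\sum_{j=r}^h\frac1j\le\frac1h\sum_{j=1}^h\frac1j\le\frac{1+\ln h}h .
\]
Summing over $z$, the probability that $i$ copies a wrong action is at most $(1+\ln h)\max_{z\in H}\epsilon_z$. This is $O(\lambda^5x)$ by \eqref{eq:hub}, because $\ln h=O(\lambda)$.

\emph{Step 5: the error from the sample.} Let $\Gamma$ be the graph induced on $V$. Call it \emph{good} if its degrees are at most $7B$ and it has at most $12n/\sqrt c$ edges. Apply (C1) to the number of followers of each agent in $V$, and to $\sum_j|L_j|$. Together with Step 1, this shows that $\Gamma$ fails to be good with probability at most $n2^{-6n/g}+2^{-12g}=O(x)$. Here we used $n\ge4/x^2$, which gives $g=O(\ln n)$.

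Generate the arrival times in two rounds. First draw a time for every agent, and then replace the times of the members of $S$ by fresh draws. Let $Z$ be the set of $\Gamma$-neighbors of those agents in $V$ whose first draw is at most $\tau$. Then $Y$ is a uniformly random $g$-subset of $V$, independent of $(\Gamma,Z)$.

Given a good $\Gamma$, $|Z|$ is at most the sum of the degrees of the agents whose first draw is at most $\tau$. This sum has independent terms in $[0,7B]$ and mean at most $24n\tau/\sqrt c=\delta n/48$. By (C1), it reaches $\delta n/8$ with probability at most $2^{-\delta g/56}\le x$. So $|Z|\le\delta|V|/4$ except with probability $O(x)$. Each of the following therefore fails with probability $O(\lambda^2x)$:
\begin{enumerate}
\item[(1)] $|Y\cap Z|<\delta g/2$. This follows from (H), as $e^{-\delta^2g/8}\le x$.
\item[(2)] No two members of $Y$ are neighbors. The expected number of such pairs is at most $nm\,g^2/|V|^2\le8g^2x$.
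\item[(3)] All members of $Y$ arrive by time $\tau$, and $i$ arrives later. This follows from (C2) and $\tau\le x$.
\item[(4)] More than $(\frac12+\frac\delta2)g$ members of $Y$ have a correct signal. This follows from (H).
\end{enumerate}
Suppose that (1)--(4) hold and that no member of $H$ precedes $i$. Let $v\in Y\setminus Z$. By (3), $v$ precedes $i$, so an earlier neighbor $u$ of $v$ would belong to $V$. If $u\in S$ then $u\in Y$, contradicting (2). If $u\notin S$ then her first draw is at most $\tau$, contradicting $v\notin Z$. Hence $v$ is a guinea pig and follows her signal. By (1) and (4), a strict majority of $Y$ is right, and so is $i$.

Altogether the deviation has loss $O(\lambda^5x)$, and this bounds $\ell_i$.
\end{proof}

\subsection{The transparent regime}

In this subsection we fix an equilibrium of the transparent regime with $c\le1$, and put $k=\lceil1/\sqrt c\rceil$ and $D=1/c$. By Observation \ref{obs}(c), nobody buys more than $D$ links.

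The \emph{ancestors} of an agent $v$ are $v$ herself and all agents from whom a path with increasing arrival times leads to $v$. Call a set of agents \emph{separated} if no two of them have a common ancestor. An agent can tell which sets of her predecessors are separated, and this does not depend on her own links.

\begin{lemma}\label{lem:sep}
Condition on the order and on all link sets. If the feed of agent $i$, who may have deviated, contains a separated set of $r$ agents, then she has a rule whose conditional error is at most $e^{-2\delta^2r}$.
\end{lemma}

\begin{proof}
Under this conditioning the state is uniform, and the agents' rules are independent. The action of $v$ is a function of the signals and rules of her ancestors. So the $r$ actions are independent given $\theta$.

Let $\mu_v^\theta$ be the conditional probability that $a_v=1$ in state $\theta$. It depends only on the order and on the link sets of $v$ and her predecessors, which both $v$ and $i$ know. Since $v$ could have followed her signal in this contingency, she is right with conditional probability at least $p$. That is, $\mu^1_v-\mu^0_v\ge2\delta$.

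Let $i$ choose $1$ when $\sum_va_v>\sum_v(\mu_v^0+\mu_v^1)/2$, and $0$ otherwise. In either state, a mistake requires a one-sided deviation of at least $\delta r$ from the mean. Apply (H).
\end{proof}

Let $H^+$ consist of $k$ agents with the largest values of $f_z$, with ties broken arbitrarily.

\begin{lemma}\label{lem:popular}
There is $\Delta=\Delta(c,\delta)$ such that every $z\in H^+$ with $f_z\ge\Delta$ has $\ell_z\le c$.
\end{lemma}

\begin{proof}
Choose $g$ with $e^{-\gamma g/2}\le c/2$. Then choose $\Delta\ge\max\{2k,g\}$ with $(k+De^g)g/\Delta\le c/2$. Let $z$ deviate by buying no links and applying Lemma \ref{lem:sep} to a largest separated set in her feed.

Put $\tau=g/f_z$, and call an agent \emph{early} if she arrives by time $\tau$. A \emph{chain} is a sequence $u_1,\dots,u_r$ of early agents outside $H^+$ such that $T_{u_1}>\dots>T_{u_r}$, $z\in L_{u_1}$, and $u_{j-1}\in L_{u_j}$ for $j\ge2$. Let $A$ be the event that some member of $H^+$ is early, or that the last member of some chain has bought a link to an early agent who is not on that chain.

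Every agent outside $H^+$ has at most $f_z$ followers in expectation, and different agents choose links independently. So the expected number of sequences of $r$ distinct agents outside $H^+$ that have the links required of a chain is at most $f_z^r$. Such a sequence has the required times with probability $\tau^r/r!$. Independently of these times, its last member has bought a link to an early agent outside it with probability at most $D\tau$. Hence
\[
\Prob(A)\le k\tau+D\tau\sum_{r\ge1}\frac{(f_z\tau)^r}{r!}\le(k+De^g)\tau\le c/2 .
\]

Suppose that $A$ does not occur, and let $u_1,\dots,u_r$ be a chain. Then $u_r$ has bought no link to an early agent other than $u_{r-1}$, and none at all if $r=1$. Indeed, any such link goes to a member $u_j$ of the chain. If $j\le r-2$, then $u_1,\dots,u_j,u_r$ is a chain whose last member has bought a link to $u_{r-1}$, who is not on it, and so $A$ occurs.

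It follows that every earlier neighbor of $u_r$ is a follower of $u_r$, and so extends the chain. Thus every ancestor of an early follower $u_1$ of $z$ is the last member of a chain that starts at $u_1$. A chain is determined by its last member: move repeatedly along the unique purchased link to an early agent, until there is none. Consequently the early followers of $z$ form a separated set. They all precede $z$.

The number $X$ of early followers of $z$ outside $H^+$ is a sum of independent indicators with mean at least $(f_z-k)\tau\ge g/2$. So $\E e^{-2\delta^2X}\le e^{-\gamma\E X}\le c/2$. By Lemma \ref{lem:sep}, $\ell_z\le\Prob(A)+\E e^{-2\delta^2X}\le c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poa}]
Let $H=\{z\in H^+:f_z\ge\Delta\}$. Members of $H$ have loss at most $c$, so fix $i\notin H$. In equilibrium, some member of $H$ errs with probability at most $kc\le2\sqrt c$.

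If $|H|=k$, let $i$ link to $H$ and copy its first member if that member has acted. Her loss is at most $2kc+1/(k+1)\le5\sqrt c$.

Otherwise every agent outside $H$ has $f_z<\Delta$. Let $\Gamma$ be the graph induced on $V=N\setminus(H\cup\{i\})$, and let $S$ be a uniformly random $k$-subset of $V$. We claim that $S$ is separated in $\Gamma$ with probability $1-o(1)$ as $n\to\infty$, uniformly over equilibria.

Put $j=\lceil(\ln n)/10\rceil$. Some agent in $V$ has at least $j$ followers with probability at most $n\Delta^j/j!=o(1)$. So we may condition on a graph $\Gamma$ with degrees at most $b=j+D$. If two agents have a common ancestor, consider the latest one. It yields a simple path between them along which arrival times first decrease and then increase, where either part may be empty. A given path with $r$ edges has this property with probability $2^r/(r+1)!$. The expected number of pairs with a common ancestor is therefore at most
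\[
n\sum_{r\ge1}\frac{(2b)^r}{(r+1)!}\le ne^{2b}\le e^{2D+2}n^{6/5}.
\]
The set $S$ is independent of $\Gamma$ and of the times, and it contains a given pair with probability at most $k^2/|V|^2$. This proves the claim.

Now let $i$ link to $H\cup S$. If a member of $H$ has acted, she copies the first one. Otherwise she applies Lemma \ref{lem:sep} to a largest separated set in her feed. In the latter case all her predecessors are in $V$, so their ancestors are their ancestors in $\Gamma$. The number of members of $S$ who precede $i$ is uniform on $\{0,\dots,k\}$. Therefore
\[
\ell_i\le2kc+kc+\frac1{k+1}\sum_{r=0}^ke^{-2\delta^2r}+o(1)\le\Big(6+\frac1\gamma\Big)\sqrt c+o(1).
\]
For $n\ge\hat n(c,\delta)$ the last term is at most $\sqrt c$.
\end{proof}

\subsection{The celebrities equilibrium}

\begin{proof}[Proof of Theorem \ref{thm:celeb}]
Let $\varphi(j)=\frac q{j+1}+cj$. This function is convex, and the assumption on $c$ says that $M$ is its unique minimizer over the nonnegative integers. Comparing with $j=\lceil\sqrt{q/c}\,\rceil-1$ gives $\varphi(M)\le2\sqrt{qc}$.

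Call the members of $\mathcal C$ celebrities and the other agents commoners. Fix the links as in the statement, and take any equilibrium of the finite game in which agents choose only their rules. Guinea pigs follow their signals there too. It remains to show that every change of links is strictly harmful.

If no celebrity is among the first $g$ agents, these agents are guinea pigs and they head every celebrity's feed. A celebrity can follow their majority. Her loss is thus at most
\[
\eta_n=\min_{1\le g\le n}\big(e^{-2\delta^2g}+gM/n\big),
\]
which tends to $0$. Once $\eta_n<c$, buying any link strictly hurts her.

A commoner can copy the first celebrity if one has acted, and follow her signal otherwise. So her loss is at most $\varphi(M)+M\eta_n$. She has no followers, so with a link set $L$ she is a guinea pig with probability $1/(|L|+1)$, and her loss is at least $\varphi(|L|)$. This shows that the average loss tends to $\varphi(M)$. For large $n$ it also rules out every $L$ with $|L|\ne M$.

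Finally, suppose that commoner $i$ chooses $L\neq\mathcal C$ with $|L|=M$. Then $L$ contains a commoner $j$. With probability at least $\frac1{2M(2M+1)}$, agent $j$ is first and $i$ is second among $L\cup\mathcal C\cup\{i\}$. In this event $j$ is a guinea pig, and $i$ learns only $s_j$ and $s_i$. Any rule based on two signals errs with probability at least $q^2+pq=q$. This event is disjoint from the event that $i$ is a guinea pig. So her loss is at least $\varphi(M)+\frac q{2M(2M+1)}$, which exceeds $\varphi(M)+M\eta_n$ for large $n$.
\end{proof}

\section{General Issues and One-Way Links}

The positive half of Theorem \ref{thm:threshold} does not rely on the binary structure. Let an issue have finitely many states, actions and signals, a full-support prior, and a common utility $u(\theta,a)\in[0,1]$. Signals are independent and identically distributed given the state. Replace the error $\epsilon_i$ by the regret $\E[\max_au(\theta,a)-u(\theta,a_i)]$.

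\begin{proposition}
Suppose that a guinea pig has a unique optimal action after each signal, and that the distribution of this action differs between any two states. If $c_n\to0$ and $n^2c_n\to\infty$, then $\max_i\ell_i\to0$ along every sequence of information regimes and equilibria. The same holds if a link lets only its buyer observe the other side.
\end{proposition}

\begin{proof}
In the proof of Lemma \ref{lem:free}, let the deviator copy the last member of $S$ who has acted, and let $w_r$ be the regret of $v_r$. The deviator's regret is at most $1$ in position $0$ and equals $w_{r-1}$ in position $r\ge1$. Hence $cm\le ck+1/(k+1)$, and $m\le2/\sqrt c$ as before.

In the proof of Lemma \ref{lem:early}, let the deviator compute the empirical distribution of the first $g$ actions in $S$. She selects the state in which a guinea pig's action distribution is closest to it, and acts optimally for that state. By the law of large numbers, the lemma holds with $e^{-2\delta^2g}$ replaced by a function of $g$ that depends only on the issue and tends to $0$. The proof that (iii) implies (ii) now applies unchanged.

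Both deviations use only links that the deviator has bought. Also, an agent with no earlier neighbor remains a guinea pig when links are one-way. So the argument covers that case as well.
\end{proof}

Our deviations do use the chronological order of the feed. We do not know whether Theorem \ref{thm:threshold} holds when neighbors' actions are seen without their order, as in \citet{BAST}. Nor do we know whether the term $1/(n\sqrt c)$ in Theorem \ref{thm:rate} can be improved.

\section{Deterministic Arrival Order}\label{sec:det}

For a designer, not knowing the order is the main difficulty. For a self-formed network it is what makes learning possible, since agents who know their positions buy just the links that start a cascade.

\begin{proposition}
Consider the binary model with the order $1,\dots,n$ fixed and known when links are bought. If $0<c<\delta pq$, then in every equilibrium each agent $t\ge3$ chooses the majority of $s_1,s_2,s_3$. In particular, her error is $q^3+3pq^2$, regardless of $n$ and $c$.
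\end{proposition}

\begin{proof}
The best rule based on one or two signals is right with probability $p$. The best rule based on three or four signals is right with probability $p_3=p^3+3p^2q=p+2\delta pq$. Nobody buys a link to a successor, so each agent sees only the agents she pays for.

Agents $1$ and $2$ gain nothing from links, so they buy none and follow their signals. Since $p_3-p>2c$, agent $3$ links to both and takes the majority of the three signals.

Let $t\ge4$, and assume the claim for her predecessors. All earlier actions are functions of $s_1,s_2,s_3$, so she is right with probability at most $p_3$. She attains $p_3$ with a single link to one of the agents $3,\dots,t-1$. With no link, or a single link to agent $1$ or $2$, she attains only $p$. So she buys exactly one link, to one of $3,\dots,t-1$. As $p_3>p$, she strictly prefers to copy that agent.
\end{proof}

\begin{thebibliography}{99}

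\bibitem[Acemoglu et~al.(2014)]{ABO}
D.~Acemoglu, K.~Bimpikis, and A.~Ozdaglar.
Dynamics of information exchange in endogenous social networks.
\emph{Theoretical Economics}, 9:41--97, 2014.

\bibitem[Acemoglu et~al.(2011)]{ADLO}
D.~Acemoglu, M.~A. Dahleh, I.~Lobel, and A.~Ozdaglar.
Bayesian learning in social networks.
\emph{Review of Economic Studies}, 78:1201--1236, 2011.

\bibitem[Arieli et~al.(2020)]{ASS}
I.~Arieli, F.~Sandomirskiy, and R.~Smorodinsky.
On social networks that support learning.
arXiv:2011.05255, 2020.

\bibitem[Bahar et~al.(2020)]{BAST}
G.~Bahar, I.~Arieli, R.~Smorodinsky, and M.~Tennenholtz.
Multi-issue social learning.
\emph{Mathematical Social Sciences}, 104:29--39, 2020. arXiv:1605.02489.

\bibitem[Bala and Goyal(2000)]{BG}
V.~Bala and S.~Goyal.
A noncooperative model of network formation.
\emph{Econometrica}, 68:1181--1229, 2000.

\bibitem[Banerjee(1992)]{Banerjee}
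A.~V. Banerjee.
A simple model of herd behavior.
\emph{Quarterly Journal of Economics}, 107:797--817, 1992.

\bibitem[Banerjee and Fudenberg(2004)]{BF}
A.~Banerjee and D.~Fudenberg.
Word-of-mouth learning.
\emph{Games and Economic Behavior}, 46:1--22, 2004.

\bibitem[Bikhchandani et~al.(1992)]{BHW}
S.~Bikhchandani, D.~Hirshleifer, and I.~Welch.
A theory of fads, fashion, custom, and cultural change as informational cascades.
\emph{Journal of Political Economy}, 100:992--1026, 1992.

\bibitem[\c{C}elen and Hyndman(2006)]{CH}
B.~\c{C}elen and K.~Hyndman.
Endogenous network formation in the laboratory.
Working paper, 2006.

\bibitem[Galeotti and Goyal(2010)]{GG}
A.~Galeotti and S.~Goyal.
The law of the few.
\emph{American Economic Review}, 100:1468--1492, 2010.

\bibitem[Grossman and Stiglitz(1980)]{GS}
S.~J. Grossman and J.~E. Stiglitz.
On the impossibility of informationally efficient markets.
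\emph{American Economic Review}, 70:393--408, 1980.

\bibitem[Guo et~al.(2026)]{GXG}
W.~Guo, E.~Xiong, and J.~Gao.
Robust sequential learning in random order networks.
In \emph{AAMAS}, 2026. arXiv:2602.08953.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kultti and Miettinen(2007)]{KM}
K.~Kultti and P.~Miettinen.
Herding with costly observation.
\emph{B.E. Journal of Theoretical Economics}, 7(1), 2007.

\bibitem[Lu et~al.(2024)]{LCLG}
K.~Lu, J.~Chong, M.~Lu, and J.~Gao.
Enabling asymptotic truth learning in a social network.
arXiv:2410.04317, 2024.

\bibitem[Sgroi(2002)]{Sgroi}
D.~Sgroi.
Optimizing information in the herd: guinea pigs, profits, and welfare.
\emph{Games and Economic Behavior}, 39:137--166, 2002.

\bibitem[Smith and S{\o}rensen(2000)]{SS}
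L.~Smith and P.~S{\o}rensen.
Pathological outcomes of observational learning.
\emph{Econometrica}, 68:371--398, 2000.

\bibitem[Song(2015)]{Song}
Y.~Song.
Social learning with endogenous network formation.
arXiv:1504.05222, 2015.

\bibitem[Sugano(2026)]{Sugano}
T.~Sugano.
Social learning on deterministic networks.
arXiv:2612.21919, 2026.

\end{thebibliography}
\end{document}
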